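# Approximation Error Bounds of Parameterized Quantum Circuits with Clifford Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation bounds for parameterized quantum circuits (PQCs) count real-valued trainable angles. We ask what remains when every angle must be a multiple of $\pi/2$, so that the data-encoding gates are the only non-Clifford gates. We prove that a continuous function $f:[0,1]^d\to[-1,1]$ can be approximated uniformly by such circuits if and only if it takes integer values at the vertices of the cube. This is also the classical condition for approximation by polynomials with integer coefficients. For $\beta$-Hölder functions satisfying it, we construct two-qubit circuits with error $\varepsilon$ and size $\varepsilon^{-\max(d/\beta,\,1)}$, up to logarithmic factors. No number of qubits improves this exponent. Thus two bits per angle cost only logarithmic factors when $\beta\le d$, while an arithmetic obstruction determines the rate when $\beta>d$.

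## 1 Introduction

Parameterized quantum circuits are a standard model in quantum machine learning. They alternate gates that encode an input with gates whose angles are trained, and they are universal approximators [2, 3]. Yu et al. [1] gave a quantitative theory without trainable classical processing. Using Bernstein polynomials and local Taylor expansions, they approximate continuous and Hölder smooth functions. For smoothness $\beta$ in dimension $d$, they need about $\varepsilon^{-d/\beta}$ parameters to reach error $\varepsilon$ outside a small region. Later work has refined the parameter counts [4, 5] and the number of encoding gates needed for polynomials [6, 7].

These results use real parameters. It is natural to ask how many bits each parameter must carry. Three bits suffice, at polylogarithmic overhead, because rotations by multiples of $\pi/4$ are universal [8]. With two bits, meaning multiples of $\pi/2$, all trainable gates are Clifford gates and this argument fails. Any non-Clifford resource must then come from the input, whose value is unknown when the circuit is chosen.

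The Bernstein construction suggests an answer. Rounding the coefficients of Bernstein polynomials, as Kantorovich did, shows that a continuous function on $[0,1]^d$ is a uniform limit of integer polynomials exactly when it is integer-valued at the vertices [11]. Güntürk and Li [12] obtained related results with one-bit coefficients. These proofs do not transfer to circuits, because they add many terms. The quantum tool for addition in [1], the linear combination of unitaries, needs non-Clifford gates. Even the average of two Clifford circuit outputs need not be another such output.

The closest quantum work we know is by Shaya and Pira [9], who study how limits on the resource content of trainable gates constrain one-qubit approximation. Liu and Pira [10] study the cost of removing tunability from data re-uploading. We know of no earlier description of the functions that Clifford parameters can approximate, or of the optimal rate.

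In this paper we determine both. The approximable functions are exactly those predicted by integer polynomials, and two qubits suffice in every dimension. Our error bounds hold on the whole cube, with a Pauli observable and no rescaling of the output. The main construction turns the unknown input rotation into any prescribed gate, without intermediate measurements.

## 2 Preliminaries

**Clifford PQCs.** We use the encoding of [1],
$$S(x_j)=e^{i\theta_jX},\qquad \theta_j=\arccos x_j,\qquad x\in[0,1]^d.$$
An *upload* is a gate $S(x_j)$, either uncontrolled or with one control qubit, as in a Hadamard test. A *Clifford PQC* $W$ consists of uploads, CNOT gates, and single-qubit Pauli rotations whose angles are multiples of $\pi/2$. Its *size* is its number of gates, and its output is
$$f_W(x)=\langle0|W^\dagger(x)Z^{(0)}W(x)|0\rangle,$$
where $Z^{(0)}$ acts on the first qubit.

**Integrality.** The following observation is the usual Pauli expansion of a circuit [13].

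**Proposition 1.** *If $W$ has $L$ uploads, then $f_W$ is a polynomial of degree at most $2L$ in the $\cos\theta_j$ and $\sin\theta_j$, with integer coefficients.*

*Proof.* Each upload is a product of two gates $e^{\pm i\theta_jP/2}$, where $P$ is a Pauli string. Conjugation by such a gate sends a Pauli string $Q$ to $Q$ or to $Q\cos\theta_j\pm Q'\sin\theta_j$, with $Q'$ another Pauli string. Clifford gates permute Pauli strings up to sign, and $\langle0|Q|0\rangle\in\{0,1\}$. ∎

**Smooth functions.** Write $\beta=s+r$, with $s\ge0$ an integer and $r\in(0,1]$. The class $\mathcal H^\beta([0,1]^d,B_0)$ consists of functions whose derivatives up to order $s$ are bounded by $B_0$, and whose derivatives of order $s$ have $r$-Hölder constant at most $B_0$. The notation $\tilde O$ hides powers of $\log(1/\varepsilon)$. Constants and hidden powers may depend on $d$ and on the parameters of the function class.

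## 3 Expressivity of Clifford PQCs for multivariate continuous functions

### 3.1 Construction of Clifford PQCs for constant gates

At a vertex of the cube every upload is a Clifford gate. Away from the vertices, the data can replace any trainable gate.

**Theorem 1.** *Let $V$ be a single-qubit gate and $\delta,\varepsilon\in(0,1/2)$. There is a two-qubit Clifford PQC of size $\delta^{-1}\operatorname{polylog}(1/(\delta\varepsilon))$ with the following property. If the second qubit starts in $|+\rangle$, it stays there, and for every $x\in[0,1]^d$ at distance at least $\delta$ from $\{0,1\}^d$ the first qubit undergoes $V$, up to a phase and an error $\varepsilon$.*

Hence, outside fixed neighborhoods of the vertices, any PQC made of uploads, CNOTs and arbitrary single-qubit gates can be replaced by a Clifford PQC. The price is one extra qubit and polylogarithmic overhead. The proof is in Appendix B.

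### 3.2 Clifford PQC approximation for continuous functions

Proposition 1 forces the output to be an integer at each vertex. There is no other obstruction.

**Theorem 2 (The Approximation Theorem of Clifford PQCs).** *For a continuous function $f:[0,1]^d\to[-1,1]$, the following are equivalent.*

1. *$f$ is a uniform limit of outputs of Clifford PQCs.*
2. *$f$ is a uniform limit of outputs of two-qubit Clifford PQCs.*
3. *$f(x)\in\{-1,0,1\}$ for every $x\in\{0,1\}^d$.*

One qubit does not suffice. It admits only uncontrolled uploads, and $S(1/\sqrt2)$ is a Clifford gate, so further values would have to be integers.

### 3.3 Clifford PQC approximation for Hölder smooth functions

The quantitative construction has three steps.

**Localization.** We cover the cube by windows that shrink toward the vertices. In a window at distance $2^{-q}$ from a vertex, $\tilde O(2^q)$ uploads produce an accurate $T$ gate. Elsewhere this gate may be completely wrong. A commutator with a second circuit, which is nearly the identity there, cancels its effect.

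**Implementing local approximations.** In each window we use these $T$ gates to run a circuit with real angles. Gates are more expensive in small windows, but fewer of them are needed.

**Implementing the vertex values.** A fixed circuit produces the prescribed integers at the vertices. The local circuits then correct its output on the rest of the cube.

**Theorem 3.** *Let $f\in\mathcal H^\beta([0,1]^d,B_0)$ satisfy $|f|\le1$ and be integer-valued on $\{0,1\}^d$. For every $\varepsilon\in(0,1/2)$ there is a Clifford PQC $W$ with*
$$|f(x)-f_W(x)|\le\varepsilon\qquad\text{for all }x\in[0,1]^d.$$
*Its width is $2$, and its size is $\tilde O(\varepsilon^{-\max(d/\beta,\,1)})$.*

*If also $|f|\le1/2$ and $|f(x)|\le B_0\operatorname{dist}(x,\{0,1\}^d)^\nu$ for some $\nu>0$, then size $\tilde O(\varepsilon^{-\max(d/\beta,\,1/\nu)})$ suffices.*

Theorems 2 and 3 are proved in Appendix C. Both terms in $\max(d/\beta,1)$ are necessary.

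**Theorem 4.** *The following bounds hold for Clifford PQCs of any width.*

1. *For every sufficiently small $\varepsilon$, some $f\in\mathcal H^\beta([0,1]^d,1)$ vanishing at the vertices requires size $\Omega(\varepsilon^{-d/\beta}/\log(1/\varepsilon))$ for uniform error $\varepsilon$.*
2. *Let $\beta>1$ and $f\in\mathcal H^\beta([0,1]^d,B_0)$, with $\partial_1f(0)\notin\mathbb Z$. There is $c_f>0$ such that, for every $L\ge2$, each circuit with at most $L$ uploads has uniform error at least $c_f/(L\log L)$.*

The proof is in Appendix D. For example, $x_1(1-x_1)/2$ belongs to every class $\mathcal H^\beta([0,1]^d,1)$ and vanishes at the vertices. It is the average of the constant-size Clifford outputs $x_1$ and $-x_1^2$, yet the least size that approximates it is $\varepsilon^{-1+o(1)}$.

## 4 Discussion

For targets satisfying the vertex condition, the optimal worst-case error at size $L$ is $L^{-\min(\beta/d,\,1)}$, up to logarithmic factors. When $\beta\le d$, this matches the parameter exponent of [1], using two qubits and two bits per angle. When $\beta>d$, the rate is limited by the integrality of derivatives at the vertices. Gelfond's theorem for integer polynomials involves a similar condition on Taylor coefficients [11].

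We have not optimized the logarithmic factors, and we make no claim about practical circuit sizes or training. It remains open to describe exactly which higher Taylor coefficients a Clifford PQC can have at a vertex.

# Supplementary Material

## A Preliminaries

### A.1 Notation

Let $\Theta=[0,\pi/2]^d$, let $E$ be its vertex set, and let $\mathcal B=[-\pi/2,\pi/2]^d$. We use the maximum norm on these cubes and the operator norm on matrices.

Single-qubit gates act as rotations of the Bloch sphere. Write $\mathsf X(t),\mathsf Y(t),\mathsf Z(t)\in SO(3)$ for the coordinate rotations, $\hat z$ for the north pole, and $\mathsf T=\mathsf Z(\pi/4)$. The Clifford gates form the rotation group $\mathcal C$ of the cube. It contains the tetrahedral group $\mathcal A$, of order 12, and the group $\mathcal V=\{I,\mathsf X(\pi),\mathsf Y(\pi),\mathsf Z(\pi)\}$. Put $[g,h]=ghg^{-1}h^{-1}$, and note that
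$$[\mathsf Z(t/2),\mathsf X(\pi)]=\mathsf Z(t).\tag{A.1}$$

A *word* is a product of elements of $\mathcal C$ and signals $\mathsf Z(\theta_j)$. Its *length* is the number of signals. Conjugation by $\mathcal C$ changes the axis or sign of a signal, so inverses of words are words. A word of length $L$ is $L$-Lipschitz in $\theta$.

A controlled upload with target $|+\rangle$ applies $\mathsf Z(\theta_j)$ to its control and leaves the target unchanged. Hence a word $w$ of length $L$ gives a two-qubit Clifford PQC of size $O(L+1)$, with output $\hat z\cdot w(\theta)\hat z$.

We may assume that $\varepsilon$ is small. An error is *negligible*, written $\approx$, if it can be made $O(\varepsilon^A)$ for any prescribed constant $A$ by changing only the factors hidden in $\tilde O$. Errors in a product of rotations add, and all our products have $\varepsilon^{-O(1)}$ factors. Substitution therefore preserves negligible errors.

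### A.2 Established results

**(F1)** The only closed subgroups of $SO(3)$ containing $\mathcal C$ are $\mathcal C$ and $SO(3)$. The group $SO(3)$ is simple, its continuous automorphisms are inner, and only $I$ commutes with all of $\mathcal C$.

**(F2)** Every rotation is within $\xi$ of a product of $\operatorname{polylog}(1/\xi)$ elements of $\mathcal C\cup\{\mathsf T\}$ [8].

**(F3)** Let $p$ be a complex trigonometric polynomial of degree $m$ with $|p|\le1$. Then $p(t)=\langle0|U(t)|0\rangle$ for a product $U(t)$ of $2m$ gates $R_Z(t)$ and constant elements of $SU(2)$ ([14]; see also [1, Appendix A]).

**(F4)** A $\beta$-Hölder function on a cube of side $\pi/2$ extends to a $2\pi$-periodic function with comparable norm $H$. By Jackson's theorem, this is within $O(Hm^{-\beta})$ of a trigonometric polynomial of degree $m$.

**(F5)** Call a univariate function *regular of bandwidth $R\ge1$* if $|\phi^{(k)}|\le C(CR)^k(k!)^2$ for all $k\ge0$. We omit the bandwidth when it is bounded. This Gevrey class contains cutoffs and partitions of unity, and is preserved by multiplication by functions analytic near the support. A $2\pi$-periodic member has Fourier coefficients $O(\exp(-c\sqrt{|m|/R}))$. For $R\le\varepsilon^{-O(1)}$, it is thus negligibly close to a trigonometric polynomial of degree $\tilde O(R)$.

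### A.3 Related work on the techniques

Lemma S1 is a self-correcting sequence in the spirit of [15, 16]. Its role resembles magic-state distillation [17], although it corrects a repeated unitary error rather than noise. Using commutators as logical conjunctions comes from [18, 19], and their contraction near the identity is used in [8, 20]. The arithmetic in Lemma S6 follows the idea of modular quantum signal processing [21]. A Solovay–Kitaev theory for signal-dependent gates is developed in [22].

## B Implementing gates using Clifford PQCs

### B.1 Correcting an approximate $T$ gate

**Lemma S1.** *There is a finite product $N(g)$ of elements of $\mathcal C$ and copies of $g^{\pm1}$ such that $N(I)=I$ and $\|N(g)-\mathsf T\|\le C\|g-\mathsf T\|^2$ for all $g\in SO(3)$.*

*Proof.* Let $\Gamma$ be the group generated by $\mathcal C$ and $\mathsf T$, and let $\mathcal R$ be the set of integer linear combinations of its matrices. We first show that $\frac1{16}I\in\mathcal R$.

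By Schur's lemma, $\sum_{a\in\mathcal A}a\gamma a^{-1}=4\operatorname{tr}(\gamma)I$. For $\gamma=\mathsf X(\pi/4)\mathsf T\in\Gamma$, put
$$\tau=\operatorname{tr}\gamma-1=\sqrt2-\tfrac12.$$
This is twice the cosine of the rotation angle. Hence $\operatorname{tr}\gamma^k$ is a monic integer polynomial of degree $k$ in $\tau$, for each $k\ge1$. It follows that $4\mathbb Z[\tau]I\subset\mathcal R$. Since $2-\tau-\tau^2=1/4$, the claim follows.

Let $\exp(v)$ denote the rotation with rotation vector $v$, so that $\gamma\exp(v)\gamma^{-1}=\exp(\gamma v)$. Write $g=\exp(v)\mathsf T$, and split $v=v_\perp+v_z$ into components perpendicular and parallel to $\hat z$. Then
$$[g,\mathsf Z(\pi)]=\exp(2v_\perp)+O(|v|^2),\qquad g^8=\exp(8v_z)+O(|v|^2).$$

Let $\rho(g)=\exp(Dv)+O(|v|^2)$ be either expression. Given $M=\sum_k\pm\gamma_k\in\mathcal R$, write each $\gamma_k$ as a product of generators and replace $\mathsf T$ by $g$. Then
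$$\prod_k\gamma_k(g)\rho(g)^{\pm1}\gamma_k(g)^{-1}=\exp(MDv)+O(|v|^2).$$
Taking $M=-I/2$ and $M=-I/8$, respectively, gives products $\rho_1,\rho_2$ equal to $\exp(-v_\perp)$ and $\exp(-v_z)$ to first order. Both equal $I$ at $g=I$. Set $N(g)=\rho_1(g)\rho_2(g)g$. ∎

Let $N^*$ be $N$ iterated $O(\log\log(1/\varepsilon))$ times. It contains $\tilde O(1)$ copies of $g^{\pm1}$. For a fixed $c_0>0$,
$$\|g-\mathsf T\|\le c_0\ \Rightarrow\ N^*(g)\approx\mathsf T,\qquad\quad g\approx I\ \Rightarrow\ N^*(g)\approx I.\tag{B.1}$$

### B.2 Tests on the input

Call a rotation *large* if its angle, taken in $[0,\pi]$, exceeds $\pi/2$. For rotations $a_1,\dots,a_4$, define
$$G(g,h)=[\,a_1ga_1^{-1}a_2ga_2^{-1},\ a_3ha_3^{-1}a_4ha_4^{-1}\,].$$

**Lemma S2.** *For every choice of the $a_k$,*
$$\|G(g,h)-I\|\le8\|g-I\|\,\|h-I\|.\tag{B.2}$$
*If $g$ and $h$ are large, the $a_k$ can be chosen to give $G(g,h)$ any prescribed value.*

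*Proof.* The estimate follows from $\|[p,p']-I\|\le2\|p-I\|\|p'-I\|$. Consider two rotations of angle $t>\pi/2$. As their axes vary, the scalar part of their quaternion product covers $[\cos t,1]\supset[0,1]$. Thus their product can be any rotation. Every rotation is a commutator by (A.1). ∎

Fix $\eta=2^{-11}$.

**Lemma S3.** *Let $v\in\mathcal B\setminus(\pi/2)\mathbb Z^d$, and let $F\subset\mathcal B$ be compact with $v\notin F$. There is a word $m$ such that $m(v)$ is large and $\|m-I\|\le\eta$ on $F$.*

*Proof.* By (F1), the values of words at $v$ are dense. Fix $u\in F$, and let $H$ be the closure of the group of pairs $(w(v),w(u))$. Its first projection is onto, so $\{g:(g,I)\in H\}$ is normal in $SO(3)$.

Suppose this subgroup is trivial. Then $H$ defines a continuous homomorphism from its second projection onto $SO(3)$, fixing $\mathcal C$ pointwise. By (F1), this is the identity map of $SO(3)$. Hence $\mathsf Z(u_j)=\mathsf Z(v_j)$ for all $j$, contradicting $u\ne v$.

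The subgroup is therefore all of $SO(3)$. Some word $w$ is then large at $v$ and within $1/16$ of $I$ on a neighborhood of $u$. Repeatedly replace $w$ by $G(w,w)$, choosing words for the $a_k$ so that its value at $v$ remains large. By (B.2), this makes $w$ arbitrarily close to $I$ on the same neighborhood.

Finitely many such neighborhoods cover $F$. Combine their words with $G$, again keeping a large value at $v$. Each combination multiplies the smaller distance to $I$ by at most 16, so sufficiently accurate starting words give the result. ∎

**Lemma S4.** *There are a univariate word $b$ and a constant $a\in(0,\pi/8)$ such that $b(t)$ is large for $|t|\le a$, and $\|b(t)-I\|\le\eta$ for $\pi/4\le|t|\le\pi/2$.*

*Proof.* Put $c(g)=\hat z\cdot g\hat z$. Then
$$c(g\mathsf Z(\pi/2)g^{-1})=c(g)^2,\qquad c(g\mathsf Z(\pi)g^{-1})=2c(g)^2-1.$$
Starting from $\mathsf X(t)$, we obtain for each $k\ge1$ a word $h$ with $c(h(t))=2(\cos t)^{2^k}-1$. Set $b=h\mathsf Z(\pi/2)h^{-1}\mathsf Z(\pi/2)$. Then $b(0)=\mathsf Z(\pi)$. As $k\to\infty$, we have $h\hat z\to-\hat z$, and hence $b\to I$, uniformly for $\pi/4\le|t|\le\pi/2$. Fix $k$ large and choose $a$ by continuity. ∎

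### B.3 Localization via Clifford PQCs

Let $\varepsilon^{O(1)}\le\delta<1$. Take an even regular cutoff that is nonincreasing in $|t|$, equals 1 for $|t|\le a/2$, and vanishes for $|t|\ge a$. Let $\kappa$ be its $d$-fold tensor product. We use the following *charts* $c$, each with a coordinate $u=2^q(\theta-\mathbf e)$ and a weight $\kappa_c\ge0$.

- The outer chart has $\mathbf e=0$, $q=0$, and $\kappa_c=1-\sum_{\mathbf e'\in E}\kappa(\theta-\mathbf e')$.
- For $\mathbf e\in E$ and $0\le q\le\lceil\log_2(1/\delta)\rceil$, an inner chart has $\kappa_c=\kappa(u)-\kappa(2u)$.

The weights telescope, so on $\Theta$,
$$\sum_c\kappa_c\le1,\quad\text{with equality if }\operatorname{dist}(\theta,E)\ge\delta.\tag{B.3}$$
Put $D_c=\{u\in\mathcal B:\mathbf e+2^{-q}u\in\Theta\}$, a cube of side $\pi/2$.

**Lemma S5 (Localization).** *There is $\varrho>0$, with $1/\varrho=\tilde O(1)$, such that the following holds. For each chart and each $\theta^0\in\Theta$ with $\kappa_c(\theta^0)>0$, there is a set $\Omega\subset\Theta$ on which $u\in D_c$, and words of length $\tilde O(2^q)$ as follows.*

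1. *For every constant rotation $V$, some word is $\approx V$ on $\Omega$.*
2. *A word $B$ satisfies $B\approx I$ on $\Theta\setminus\Omega$, and $B\approx\mathsf X(\pi)$ when $2^q\|\theta-\theta^0\|\le\varrho$.*

*Proof.* The signal $\mathsf Z(u_j)$ is a word of length $2^q$. The coordinate $u^0$ of $\theta^0$ lies in the fixed compact set
$$\mathcal K=\{v\in\mathcal B:\operatorname{dist}(v,(\pi/2)\mathbb Z^d)\ge a/4\}.$$
For each $v\in\mathcal K$, (F1) gives a word $g_v$ within $c_0$ of $\mathsf T$ on a relatively open neighborhood $U_v\subset\mathcal B$ of $v$. Lemma S3 gives a word $m_v$ that is large at $v$ and within $\eta$ of $I$ on $\mathcal B\setminus U_v$.

The open sets where $m_v$ is large cover $\mathcal K$. Fix a finite subcover, so that all these words have bounded length. Choose $v$ from it with $m_v(u^0)$ large, and set $\Omega=\{\theta\in\Theta:u\in U_v\}$. Then $\theta^0\in\Omega$. On $\Omega$ we have $N^*(g_v(u))\approx\mathsf T$, so (F2) proves part 1.

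For part 2, use the tests
$$m_v(u),\qquad b(2^l(\theta_j-\mathbf e_j))\quad(0\le l<q,\ 1\le j\le d).$$
All are large at $\theta^0$. At each point of $\Theta\setminus\Omega$, at least one is within $\eta$ of $I$. Indeed, either $u\in\mathcal B\setminus U_v$, or $\|u\|>\pi/2$. In the second case, some $2^l|\theta_j-\mathbf e_j|$ with $l<q$ lies in $(\pi/4,\pi/2]$.

Combine the tests in a balanced binary tree. At a node with inputs $g,h$, form $p=G(g,h)$ and then $G(p,p)$. Choose the constants $a_k$ so that both values are large at $\theta^0$. If either input is within $\eta$ of $I$, the output is within $8(16\eta)^2=\eta$ of $I$.

At the root, apply $p\mapsto G(p,p)$ another $O(\log\log(1/\varepsilon))$ times. Keep the value at $\theta^0$ large until the last step, and there make it $\mathsf T$. The result is $\approx I$ on $\Theta\setminus\Omega$. The total nesting depth is $O(\log\log(1/\varepsilon))$, so the expression contains $\tilde O(1)$ tests and constants.

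Now replace the constants by the words from part 1. The value at $\theta^0$ changes negligibly. The bound outside $\Omega$ still holds, because (B.2) is valid for all conjugating rotations. The resulting word $p$ has length $\tilde O(2^q)$. By the Lipschitz bound, it is within $c_0$ of $\mathsf T$ when $2^q\|\theta-\theta^0\|\le\varrho$, for a suitable $\varrho$ with $1/\varrho=\tilde O(1)$. By (B.1), a Clifford conjugate of $N^*(p)^4$ is the required $B$. ∎

### B.4 Arithmetic with real angles

Say that $\psi:D_c\to\mathbb R$ has *cost* $K\ge1$ if, for every $\gamma\in[-1,1]$, some product of arbitrary constant rotations and at most $K$ signals $\mathsf Z(u_j)$ is $\approx\mathsf Z(\gamma\psi(u))$ on $D_c$. Costs add under sums, and $M\psi$ has cost at most $(1+|M|)K$. Constants have cost 1. Below, "bounded" means bounded independently of $\varepsilon$ and the chart.

**Lemma S6.**

1. *Let $\phi$ be a bounded real trigonometric polynomial of degree $R$, or a $2\pi$-periodic regular function of bandwidth $R$. If $\psi$ has cost $K$, then $\phi(\psi)$ has cost $\tilde O(RK)$. Each coordinate $u_j$ has cost $\tilde O(1)$.*
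2. *The product of bounded functions of costs $K$ and $K'$ has cost $\tilde O(K+K')$.*
3. *A bounded real trigonometric polynomial of degree at most $m$ in each $u_j$ has cost $\tilde O(m^d)$.*

*Proof.* For part 1, (F5) reduces us to a trigonometric polynomial $\phi$. Truncate the exponential series of $e^{-i\gamma\phi/2}$ after $O(\log(1/\varepsilon))$ terms. After a negligible rescaling, its modulus is at most 1, so (F3) applies. The resulting matrix is in $SU(2)$, with first entry $\approx e^{-i\gamma\phi(t)/2}$. It is therefore $\approx R_Z(\gamma\phi(t))$. Substitute the circuit for $\mathsf Z(\psi)$ for its signal. For $u_j$, use the signal $\mathsf Z(u_j)$ directly and a periodic regular function equal to $t$ on $[-\pi/2,\pi/2]$.

For part 2, scale both functions into $[-1,1]$ and use $4\psi\psi'=(\psi+\psi')^2-(\psi-\psi')^2$. Apply part 1 to a periodic regular function equal to $t^2$ on $[-2,2]$.

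For part 3, expand in the first $d-1$ variables $u'$. There are $O(m^{d-1})$ terms. Each is $\cos(k\cdot u')$ or $\sin(k\cdot u')$ times a bounded trigonometric polynomial in $u_d$. Each has cost $\tilde O(m)$ by parts 1 and 2. ∎

### B.5 Removing the real angles

**Proposition S7.** *For each chart, let $\psi_c$ be a bounded function of cost $K_c$ on $D_c$. There is a word of length $\tilde O(\sum_c2^{q(c)}K_c)$ that is*
$$\approx\mathsf Z\Big(\sum_c\kappa_c\psi_c\Big)\quad\text{on all of }\Theta.$$

*Proof.* Split each $\kappa_c$ using a regular tensor-product partition of unity in $u$, with supports of diameter at most $\varrho$. This gives $\tilde O(1)$ pieces $\chi$, each of cost $\tilde O(1)$ by Lemma S6. For each nonzero piece, apply Lemma S5 at a point where $\chi>0$.

The function $\chi\psi_c/2$ has cost $\tilde O(K_c)$. Replace the constants in its circuit using Lemma S5(1). We obtain a word $w$ of length $\tilde O(2^qK_c)$ with $w\approx\mathsf Z(\chi\psi_c/2)$ on $\Omega$. There are three cases.

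- Where $\chi>0$, we have $B\approx\mathsf X(\pi)$. Such points must lie in $\Omega$, and (A.1) gives $[w,B]\approx\mathsf Z(\chi\psi_c)$.
- At other points of $\Omega$, we have $w\approx I$, so $[w,B]\approx I$.
- Outside $\Omega$, we have $B\approx I$, so again $[w,B]\approx I$.

Multiply these commutators over all pieces and charts. ∎

**Proof of Theorem 1.** Decrease $\varepsilon$ if necessary so that $\varepsilon\le\delta$. Write $V$ as a product of three coordinate rotations. Apply Proposition S7 to each, with every $\psi_c$ equal to its angle. Equation (B.3) gives the required action, and $\sum_c2^{q(c)}=O(1/\delta)$. ∎

## C Approximating smooth and continuous functions via Clifford PQCs

### C.1 Implementing local approximations

**Lemma S8.** *Let $h$ have bounded $\beta$-Hölder norm on $\Theta$. In each chart there is a function $P_c$ with $P_c=h+O(\varepsilon)$ on $D_c$, such that*
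$$2^q\operatorname{cost}(P_c)=\tilde O(2^q+\varepsilon^{-d/\beta}),\qquad 2^q\operatorname{cost}(P_c/\varepsilon)=\tilde O(2^q+\varepsilon^{-\max(d/\beta,1)}).$$

*Proof.* Put $\lambda=2^{-q}$ and $n=\lceil\lambda\varepsilon^{-1/\beta}\rceil$. Let $Q$ be the degree-$s$ Taylor polynomial of $h(\mathbf e+\lambda u)$ at $u=0$. Its nonconstant coefficients are $O(\lambda)$, and the remainder has $\beta$-Hölder norm $O(\lambda^\beta)$ on $D_c$.

Apply (F4) to the remainder and take differences of successive dyadic approximations. This gives
$$P_c=Q+\sum_{m=1,2,4,\ldots\le2n}F_m,\qquad \deg F_m\le m,\qquad\|F_m\|_\infty=O((\lambda/m)^\beta),$$
with error $O(\varepsilon)$. By Lemma S6, $P_c$ has cost $\tilde O(n^d)$. Since $\lambda^\beta/\varepsilon\le n^\beta$, the cost of $P_c/\varepsilon$ is
$$\tilde O\Big(1+\lambda/\varepsilon+\sum_m\big(1+(n/m)^\beta\big)m^d\Big)=\tilde O\big(\lambda/\varepsilon+n^{\max(d,\beta)}\big).$$
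Finally, $\lambda^{-1}n^p=O(\lambda^{-1}+\varepsilon^{-p/\beta})$ for each fixed $p\ge1$. ∎

**Corollary S9.** *If also $h=O(\operatorname{dist}(\theta,E)^\nu)$, then a word of length $\tilde O(\varepsilon^{-d/\beta}+\varepsilon^{-1/\nu})$ is within $O(\varepsilon)$ of $\mathsf Z(h)$ on $\Theta$.*

*Proof.* Take $\delta=\varepsilon^{1/\nu}$. By (B.3), $\sum_c\kappa_cP_c=h+O(\varepsilon)$ everywhere. Apply Proposition S7. ∎

To obtain the output $P$, we need the rotation angle $\arccos P$. The next lemma handles its singularities at $P=\pm1$.

**Lemma S10.** *If $|P|\le1-\varepsilon$ on $D_c$ and $P/\varepsilon$ has cost $K$, then $\arccos P$ has cost $\tilde O(K)$.*

*Proof.* Choose a regular $\omega$ supported in $[1/2,2]$ with $\sum_{l\in\mathbb Z}\omega(2^lz)=1$ for $z>0$. Split $\arccos y$ using the weights $\omega(2^l(1-y))$ and $\omega(2^l(1+y))$, for $l\ge2$. What remains is a fixed regular function compactly supported in $(-1,1)$, to which Lemma S6 applies.

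Only pieces with $2^l\le2/\varepsilon$ contribute. We treat those near $y=1$; the others are handled in the same way. Put $z=1-P\in(0,2)$. The piece with index $l$ is $g_l(2^lz)$, where
$$g_l(t)=\omega(t)\arccos(1-2^{-l}t)$$
is regular uniformly in $l$. Each $2^kz$ with $k\le l$ has cost $O(K)$. Let $\tilde g_l$ be the $2\pi$-periodization of $g_l$. We must remove its extra copies.

Choose a periodic regular $\sigma$ with values in $[0,1]$, equal to 0 on $[-1,1]$ and to 1 on $[3/2,3]$. Put
$$\Sigma_l=\frac1l\sum_{k=0}^{l-1}\sigma(2^kz).$$
If $2^lz\le2$, then $\Sigma_l=0$. If $2^lz>3$, some $2^kz$ in this sum lies in $(3/2,3]$, so $\Sigma_l\ge1/l$. Choose a periodic regular $\mu_l$ of bandwidth $l$, with $\mu_l(0)=1$ and $\mu_l=0$ on $[1/l,1]$. Since $\tilde g_l$ vanishes on $[2,3]$,
$$g_l(2^lz)=\tilde g_l(2^lz)\,\mu_l(\Sigma_l).$$
This has cost $\tilde O(K)$ by Lemma S6. There are $O(\log(1/\varepsilon))$ pieces. ∎

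### C.2 Implementing the vertex values

**Lemma S11.** *Let $\psi_0$ be a multilinear function of $\theta$ with values in $\{0,\pi/2,\pi\}$ on $E$. A word of length $\tilde O(1/\varepsilon)$ maps $\hat z$ to within $O(\varepsilon)$ of $\mathsf Y(\psi_0(\theta))\hat z$, for all $\theta\in\Theta$.*

*Proof.* We first show that every map $E\to\mathcal A$ is the restriction of a word. Fix $\gamma\in\mathcal A$ of order 3. For $J\subset\{1,\dots,d\}$, conjugate $\gamma$ by $\prod_{j\in J}\mathsf Z(\theta_j)$. Modulo $\mathcal V$, its value at $\mathbf e$ is $\gamma^{\chi_J(\mathbf e)}$, where
$$\chi_J(\mathbf e)=(-1)^{\#\{j\in J:\ \mathbf e_j=\pi/2\}}.$$
These characters span all functions $E\to\mathbb F_3$. Thus words realize every map $E\to\mathcal A/\mathcal V$.

Take a word congruent to $\gamma$ at one vertex and to $I$ at the others. Its commutator with $p\in\mathcal V$ equals $[\gamma,p]$ at that vertex and $I$ at the others. Since $[\gamma,p]$ ranges over $\mathcal V$, the claim follows.

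The group $\mathcal A$ is transitive on the six signed coordinate vectors. Hence some word $w$ satisfies $w(\mathbf e)\hat z=\mathsf Y(\psi_0(\mathbf e))\hat z$ on $E$. Lift $w$ smoothly to $SU(2)$. At each vertex, $R_Y(\psi_0)^{-1}w$ is a $Z$ rotation. Interpolate its angles by a multilinear function $\varphi_0$. Then
$$\Phi=R_Y(\psi_0)R_Z(\varphi_0)w^{-1}$$
is a smooth map $\Theta\to SU(2)$ equal to $I$ on $E$.

The group of continuous maps $\Theta\to SU(2)$ equal to $I$ on $E$ is path connected, because $\Theta/E$ is homotopy equivalent to a wedge of circles and $SU(2)$ is simply connected. Thus $\Phi$ is a finite product of such maps that are uniformly close to $I$. By the inverse function theorem, each factor is a product of three coordinate rotations, with continuous angles vanishing on $E$.

Approximate these angles by smooth ones vanishing on $E$, obtaining a product $\Phi'$ close to $\Phi$. The map $\Phi(\Phi')^{-1}$ is smooth and close to $I$, so its three angles are smooth as well. Therefore $\Phi$ is exactly a finite product of coordinate rotations whose angles are smooth and vanish on $E$.

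Apply Corollary S9 to each rotation, with $\beta=d$ and $\nu=1$, and multiply by $w$. This approximates $\Phi w$, which maps $\hat z$ to $\mathsf Y(\psi_0)\hat z$. There are finitely many choices of $\psi_0$, so the constants depend only on $d$. ∎

### C.3 Proofs of the approximation theorems

**Proof of Theorem 3.** Put $h(\theta)=f(\cos\theta_1,\dots,\cos\theta_d)$ and $\delta=\varepsilon^{\max(1,1/\beta)}$. Let $\psi_0:\Theta\to[0,\pi]$ be the multilinear interpolant of $\arccos h$ on $E$. The vertex condition makes Lemma S11 applicable.

Take $P_c$ from Lemma S8. After multiplication by $1-O(\varepsilon)$, we have $|P_c|\le1-\varepsilon$ and $P_c=h+O(\varepsilon)$ on $D_c$. The function $\psi_0$ has cost $\tilde O(1)$ in each chart. Apply Proposition S7 to $\psi_c=\arccos P_c-\psi_0$, and change the rotation axis to $\mathsf Y$. By Lemmas S8 and S10, the resulting word has length
$$\tilde O\big(\delta^{-1}+\varepsilon^{-\max(d/\beta,1)}\big)=\tilde O\big(\varepsilon^{-\max(d/\beta,1)}\big).$$

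Apply it after the word of Lemma S11. Up to $O(\varepsilon)$, the output is the cosine of
$$\Big(1-\sum_c\kappa_c\Big)\psi_0+\sum_c\kappa_c\arccos P_c.$$
This is a convex combination of angles in $[0,\pi]$. Every angle with positive weight has cosine $h+O(\varepsilon)$. For $\arccos P_c$ this holds by construction. The weight of $\psi_0$ is positive only within $\delta$ of a vertex $\mathbf e$, where both $\cos\psi_0$ and $h$ are within $O(\varepsilon)$ of $h(\mathbf e)$.

Cosine is monotone on $[0,\pi]$, so the output is $h+O(\varepsilon)$. Rescaling $\varepsilon$ proves the first assertion.

For the second, apply Corollary S9 to $\arcsin h$ and implement $\mathsf Y(\pi/2-\arcsin h)$. ∎

**Proof of Theorem 2.** Statement 2 implies statement 1, which implies statement 3 by Proposition 1. Assume statement 3. The Bernstein polynomials of $f$ converge uniformly to $f$, take values in $[-1,1]$, and agree with $f$ at the vertices. Applying Theorem 3 to them gives statement 2. ∎

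## D Lower bounds

**Proof of Theorem 4.** For part 1, divide the cube into cells of side comparable to $\varepsilon^{1/\beta}$. In each cell, place a rescaled copy of a fixed smooth bump, with height $3\varepsilon$ and support in the middle of the cell. If the constant in the side length is large enough, every sum of a subset of these bumps lies in $\mathcal H^\beta([0,1]^d,1)$. This gives $2^{\Omega(\varepsilon^{-d/\beta})}$ functions that vanish at the vertices and have pairwise distance $3\varepsilon$.

A circuit of size at most $L$ involves at most $2L+1$ qubits, including the measured one. Such circuits therefore have at most $2^{O(L\log L)}$ different outputs. Each output approximates at most one of our functions within $\varepsilon$. Hence $L\log L=\Omega(\varepsilon^{-d/\beta})$.

For part 2, set $\theta_1=\pi/2-t$ and all other angles equal to $\pi/2$. Let $g(t)$ be the output. It is a trigonometric polynomial of degree at most $2L$, and $g'(0)\in\mathbb Z$ by Proposition 1. The circuit is unitary for every real $t$, so $|g|\le1$ on the whole line. Bernstein's inequality gives $|g^{(k)}|\le(2L)^k$.

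Take $L$ large, and put $k=\lceil2\log_2L\rceil$ and $\ell=k/(12L)$. On $[0,\ell]$, the Taylor polynomial $g_k$ of degree $k-1$ satisfies
$$|g-g_k|\le\frac{(2L\ell)^k}{k!}\le2^{-k}\le L^{-2}.$$
With $\beta'=\min(\beta,2)>1$, we also have
$$f(\sin t,0,\dots,0)=f(0)+t\,\partial_1f(0)+O(t^{\beta'}).$$
Apply Markov's inequality on $[0,\ell]$ to $g_k(t)-f(0)-t\,\partial_1f(0)$. It yields
$$\operatorname{dist}(\partial_1f(0),\mathbb Z)\le\frac{2k^2}{\ell}\Big(\|f-f_W\|_\infty+L^{-2}+O(\ell^{\beta'})\Big)=24kL\,\|f-f_W\|_\infty+o(1).$$
The left side is a positive constant, which proves the bound for large $L$. The best error with at most $L$ uploads is nonincreasing in $L$, so decreasing $c_f$ covers every $L\ge2$. ∎
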